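# When Cheap Tasks Are Free: Sharp Limits on Adaptive Crowdsourcing with Unequal Costs and a Known Budget

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the total error can fall when a known, hard budget $B$ is spent sequentially on binary classification tasks with different costs. Responses are independent and correct with probability at least a known $\frac12+d$. The tasks are fixed while $B$ grows. When the costs take two values, we determine the optimal error exponent and attain it with a simple index rule. For arbitrary costs, we show that extra tasks whose costs sum to at most a quarter of the smallest existing cost leave the optimal exponent unchanged. The quarter cannot be increased. We also prove a lower bound on the error for all costs. Its exponent is exact when each cost is at most half the previous one, and asymptotically exact as $d\to\frac12$. Finally, knowing $B$ in advance improves the exponent if and only if the costs are unequal, by a factor whose supremum is $1.3626\ldots$.

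**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Intelligent Agents

**General Terms:** Algorithms, Theory

**Keywords:** Crowdsourcing, Budget Allocation, Error Exponents, Lower Bounds

## 1. INTRODUCTION

A requester who buys labels from a crowd usually buys several per task, because single answers are unreliable. The prices are rarely equal. Confirming that a remote bridge is passable requires a journey, whereas checking a photograph takes seconds. If both are paid from one fund, the requester must decide how to divide it.

Tran-Thanh, Venanzi, Rogers and Jennings [12] formalised this problem for $K$ binary tasks with costs $c_k$ and a budget $B$. Their algorithm, CrowdBudget, fixes the allocation in advance. If responses are correct with probability at least $\frac12+d$, their Theorem 1 bounds its expected number of errors by
$$K\exp\Big(-\frac{2d^2B}{c_{\max}^2\sum_k 1/c_k}\Big).$$
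We ask how far the coefficient of $B$ can be raised by any method, including methods that see each response before buying the next.

One might expect each task to claim a positive share of the budget, so that every additional task lowers the exponent. This is true of fixed allocations. It is also true of *anytime* rules, which adapt to the responses but ignore the size of the budget. We show that it is false for the optimal rule. Such a rule needs the last part of its budget only after very unlikely responses, and otherwise can spend that part on other tasks.

For fixed tasks, a known margin $d$ and a growing budget, our contributions are as follows:

- We determine the optimal exponent for two cost levels, with any number of tasks at each, and give an algorithm, BudgetLead, that attains it.
- We find the largest fraction of the smallest cost that can always be added, in new tasks, without changing the optimal exponent.
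- We prove a lower bound for arbitrary costs, and show that it is tight for halving costs and in the limit of accurate users.
- We find the exact worst-case price of not knowing the budget.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithm and the theorems, Section 5 evaluates the formulas, and Section 6 concludes. The appendix contains the proofs.

## 2. RELATED WORK

Most guarantees for adaptive crowdsourcing assume unit costs. Karger *et al.* [4] and Khetan and Oh [5] determine the necessary budget up to constant factors in models with users of unknown reliability. Chen *et al.* [3] treat allocation as a Markov decision process. Manino *et al.* [7] use random walks to bound the error of uncertainty sampling, which queries the task with the closest vote. We use the same random walks. Our algorithm modifies that rule with weights and a term for the residual budget.

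The problem is also a thresholding bandit [6]. For unit costs and unknown margins, Ouhamma *et al.* [10] give upper and lower bounds on the expected number of errors whose exponents differ by a factor of 16. They also observe that adaptive rules can beat the best fixed allocation. We assume a known bound on the margins and obtain exact constants.

Closest to our question is the work of Nitinawarat *et al.* [9] on adaptive testing with a fixed sample size. They find the optimal exponent for two hypotheses and give bounds for more. Their converse uses the hardest pair of hypotheses, which here corresponds to keeping only the most expensive task. Our problem has $2^K$ hypotheses. We strengthen that converse and also give instances on which it is attained.

Three classical ideas are related to ours. Berlekamp's zero-rate exponent for the binary symmetric channel with feedback [2] coincides with our exponent for two tasks of unit cost. Stopping boundaries that close linearly as the samples run out go back to Anderson [1]. Lastly, our limit for accurate users resembles a search game with lies [11].

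## 3. MODEL DESCRIPTION

Task $k\in\{1,\dots,K\}$ has an unknown answer $t_k\in\{0,1\}$. A response to it costs $c_k$, where $c_1\ge\dots\ge c_K>0$. Responses are independent, and those to task $k$ are correct with an unknown probability $p_k\ge p=\frac12+d$. The agent knows the costs and $d\in(0,\frac12)$.

A *policy* buys responses one at a time, possibly at random, and never spends more than $B$. It then estimates the answers by any fusion method. Let $\Delta(B)$ be the number of wrong estimates, and put
$$\mathcal E(B)=\inf_{\text{policies}}\ \sup_{(t_k),(p_k)}\mathbb E[\Delta(B)],\qquad \lambda^*=\liminf_{B\to\infty}-\frac1B\ln\mathcal E(B).$$
An *anytime* policy chooses its queries without knowing $B$, and is stopped just before its first unaffordable query. Let $\lambda^{\rm any}$ be the supremum, over anytime policies, of the corresponding lower limit.

Let $q=1-p$ and $h=\ln(p/q)$. The *lead* $\ell_k$ of task $k$ is $h$ times the absolute difference between its numbers of 0 and 1 responses. The residual budget is denoted by $b$. Our results are expressed through
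$$g(u)=-\ln\big(p^{1-u}q^u+p^uq^{1-u}\big)=\ln\frac{\cosh(h/2)}{\cosh((\frac12-u)h)}.$$
This function is strictly concave, with $g(0)=0$ and $g(u)=g(1-u)$. It satisfies
$$uh-\ln2\le g(u)\le ug'(0)\le uh\qquad(0\le u\le\tfrac12).\tag{1}$$
The value $g(\frac12)$ is the error exponent of majority voting per response. We write $g^{-1}$ for the inverse of $g$ on $[0,\frac12]$, and set $u_k(\lambda)=g^{-1}(\lambda c_k)$.

Finally, $X\lesssim Y$ means $X\le(2+B)^CY$. The constant $C$, and all $O(1)$ terms, may depend on the costs, on $d$ and on fixed auxiliary parameters. They do not depend on $B$, on $b\le B$ or on the leads.

## 4. BUDGET-AWARE TASK ALLOCATION

We describe the algorithm for two cost levels in Section 4.1. Section 4.2 states its optimality and then treats arbitrary costs.

### 4.1 The BudgetLead Algorithm

Suppose that group $i\in\{1,2\}$ consists of $m_i\ge1$ tasks of cost $\pi_i$. Define
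$$\lambda_i=\frac{g(1/(m_i+1))}{\pi_i},\qquad U_i(\lambda)=m_i\,g^{-1}(\lambda\pi_i),$$
$$\sigma_i(\nu)=\min_{0\le v\le 1/(m_i+1)}\frac{\nu-g(v)/\pi_i}{1-v}.\tag{2}$$
Informally, group $i$ needs a mean lead of $b\sigma_i(\nu)$ to reach error $e^{-\nu b}$, even if it receives the whole residual budget. Put $\nu_0=\max(\lambda_1,\lambda_2)$ and
$$H_\lambda(\nu)=\lambda-\nu+U_1(\lambda)\sigma_1(\nu)+U_2(\lambda)\sigma_2(\nu),$$
$$\Lambda=\max\big\{\lambda\in[0,\min(\lambda_1,\lambda_2)]:\ H_\lambda(\nu)\le0\text{ for all }\nu\ge\nu_0\big\}.\tag{3}$$
On this range $H$ is increasing in $\lambda$ and concave in $\nu$, so $\Lambda$ can be found by nested one-dimensional searches.

**Algorithm 1: BudgetLead**

1. Compute $\Lambda$ and a maximiser $\nu^*$ of $H_\Lambda$ on $[\nu_0,\infty)$.
2. Let $v_i$ attain the minimum in (2) at $\nu^*$, and set $\gamma_i=g(v_i)/\pi_i$.
3. While $b\ge c_1$, buy a response to a task $k$ with the smallest index $(1-v_i)\ell_k+\gamma_i b$, where $i$ is the group of $k$.
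4. Estimate each answer by majority vote.

The term $\gamma_ib$ credits a task with what the remaining money could still do for it. A group that can catch up quickly is therefore postponed.

### 4.2 Performance Analysis

**THEOREM 1 (MAIN RESULT 1).** *For two cost levels,*
$$e^{-\Lambda B}\lesssim\mathcal E(B)\lesssim e^{-\Lambda B}.$$
*In particular $\lambda^*=\Lambda$. BudgetLead attains the upper bound for all answers and all $p_k\ge p$.*

If the maximum in (3) is attained at $\min(\lambda_1,\lambda_2)$, one of the groups costs nothing in the exponent. In fact every instance has room for such free tasks. Let
$$\beta_d=g(\tfrac12)/g'(0).$$
Since $g'(u)=h\tanh((\frac12-u)h)$ is concave and decreasing on $[0,\frac12]$, we have $\frac14\le\beta_d\le\frac12$. Moreover $\beta_d\to\frac14$ as $d\to0$.

**THEOREM 2 (MAIN RESULT 2).** *Take any costs, and add finitely many tasks whose costs sum to at most $\beta_dc_K$. Then $\mathcal E(B)$ grows by at most a factor polynomial in $B$, so $\lambda^*$ is unchanged. For every $d$, this fails if $\beta_d$ is replaced by a larger constant.*

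Next, let $\bar\lambda$ be the unique solution in $(0,g(\frac12)/c_1]$ of
$$\max_{j\le K}\Big(u_j(\lambda)+\sum_{k\le j}u_k(\lambda)\Big)=1.\tag{4}$$

**THEOREM 3 (MAIN RESULT 3).** *For any costs, $\mathcal E(B)\gtrsim e^{-\bar\lambda B}$. Furthermore:*

*(a) If $c_{k+1}\le c_k/2$ for all $k<K$, then $\lambda^*=\bar\lambda=g(\frac12)/c_1$.*

*(b) For any fixed costs, as $d\to\frac12$, both $h/\lambda^*$ and $h/\bar\lambda$ tend to $\max_j\big(c_j+\sum_{k\le j}c_k\big)$.*

Thus any number of tasks with halving costs can be classified with the same exponent as the first task alone.

To measure what knowing $B$ is worth, let $\kappa=1.3626\ldots$ be the solution greater than 1 of
$$\sum_{k=1}^\infty\frac1{\kappa2^k-1}=1.$$

**THEOREM 4 (MAIN RESULT 4).** *For $K\ge2$, any costs and any $d$,*
$$\lambda^{\rm any}\le\lambda^*\le\bar\lambda<\kappa\,\lambda^{\rm any}.$$
*The first inequality is strict if and only if the costs are not all equal. The supremum of $\lambda^*/\lambda^{\rm any}$ over all $K$, costs and $d$ is $\kappa$.*

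As a benchmark, the proof uses the fact that $\lambda^{\rm any}$ is the root of
$$\sum_k\frac{u_k(\lambda)}{1-u_k(\lambda)}=1,\tag{5}$$
which we derive in the appendix. Every added task lowers this root, so no task is free for anytime policies.

## 5. NUMERICAL EVALUATION

We now compare the exponents. All figures are evaluations of formulas, not simulations.

### 5.1 Benchmarks

- *CrowdBudget* gives task 1 about $B/(c_1^2\sum_k1/c_k)$ responses. Its exact exponent is therefore $g(\frac12)/(c_1^2\sum_k1/c_k)$.
- *Uniform* gives all tasks equally many responses. Its exponent $g(\frac12)/\sum_kc_k$ is the best among fixed allocations.
- *Anytime* denotes the root of (5).

We do not compare with Theorem 2 of [12]. Its bound on $\mathbb E[\Delta(B)]$ vanishes at a finite budget, so it cannot hold literally for noisy responses.

### 5.2 Results

For costs $1,\frac12,\dots,2^{1-K}$ and any $d$, Theorem 3(a) shows that the optimal exponent is exactly $2^K-1$ times that of CrowdBudget. It is $2-2^{1-K}$ times that of Uniform.

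Now take two tasks with costs $1$ and $c\le1$, and let $d\to0$. Then $g(u)/g(\frac12)=(1+o(1))\,4u(1-u)$ uniformly. Since (3) is monotone and homogeneous in $g$, we may evaluate it with $g(u)=4u(1-u)$. In that case $\sigma_i(\nu)=4\sqrt{\nu/\pi_i}-4/\pi_i$ for $1\le\nu\pi_i\le4$.

With $\tau_i^2=U_i/(1-U_i)$, the stationary value of $H_\lambda$ is $\lambda(2\tau_1\tau_2-1)$. When this vanishes, the stationary point lies in the stated range. Solving $\tau_1\tau_2=\frac12$ with $\tau_1\le1$, and using monotonicity for smaller $c$, gives
$$\frac{\lambda^*}{g(\frac12)}\to\begin{cases}\frac89\,(2c^{-1/2}-1)(2-c^{-1/2})&\text{if }\frac{16}{25}\le c\le1,\\[2pt] 1&\text{if }c\le\frac{16}{25}.\end{cases}$$

| $c$ | CrowdBudget | Uniform | Anytime | BudgetLead (optimal) |
|---|---|---|---|---|
| 1.0 | 0.500 | 0.500 | 0.889 | 0.889 |
| 0.7 | 0.412 | 0.588 | 0.974 | 0.995 |
| 0.5 | 0.333 | 0.667 | 0.991 | 1 |
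| 0.2 | 0.167 | 0.833 | 0.999 | 1 |

*Table 1: Limiting exponents for two tasks as $d\to0$, in units of $g(\frac12)$.*

Here most of the gain comes from adaptivity. The factor $\kappa$ is approached with accurate users and many cost levels.

## 6. CONCLUSIONS AND FUTURE WORK

We determined the optimal error exponent for two cost levels. For arbitrary costs, we found the sharp universal threshold for free tasks and the worst-case price of an unknown budget. The lower bounds apply to all policies, while the matching policies need sequential purchases and a known margin.

We have not found the exact exponent for three or more cost levels in general. Outside the cases covered by Theorems 2 and 3, we locate it only within the factor $\kappa$. It also remains open how much of the gain survives when $d$ is unknown.

## APPENDIX: PROOFS

In the *nominal model*, the answers are independent and uniform, and every $p_k$ equals $p$. Given any history, the majority on task $k$ is then wrong with probability $1/(1+e^{\ell_k})$, with ties broken by a fair coin. A query moves a lead $\ell$ to $|\ell\pm h|$ with probabilities
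$$\frac{\cosh((\ell\pm h)/2)}{2\cosh(h/2)\cosh(\ell/2)}.\tag{6}$$

Let $R_A(\ell,b)$ be the least nominal expected number of errors on a set $A$ of tasks, starting from leads $\ell$ and budget $b$. We omit $A$ when it contains all tasks. This value is non-decreasing in $A$ and non-increasing in $b$. At any stopping time, it bounds the conditional expected error of every policy from below.

Call a policy *lead-based* if its queries are determined by the leads and the budget and it ends with majority voting. By dynamic programming, $R_A$ is attained by a lead-based policy. We may assume that this policy queries only $A$, and continues while any task in $A$ is affordable.

**LEMMA 5.** *Fix any answers, any $p_k\ge p$ and a lead-based policy. Given the history of leads, each majority is wrong with at most its nominal probability, and a query raises the lead with at least its nominal probability. Moreover, $\mathcal E(B)=R(0,B)$.*

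*Proof.* Flipping all responses to task $k$ preserves the history of leads. So with vote difference $s>0$, the majority is right with conditional probability $r=p_k^s/(p_k^s+(1-p_k)^s)$. The next response agrees with it with probability $\frac12+2(r-\frac12)(p_k-\frac12)$. Both quantities increase with $p_k$. The case $s=0$ is trivial.

As a function of the probability that $t_k=1$, the value $R$ is a minimum of linear functions and is symmetric about $\frac12$. It is therefore non-increasing in $\ell_k$. Along the nominally optimal policy, $R(\ell,b)$ is thus a supermartingale for all $p_k\ge p$, and its final value bounds the conditional error. Hence $\mathcal E(B)\le R(0,B)$. The reverse inequality holds because a worst case is at least an average. □

For $\theta\in[0,1]$ define
$$F_\theta(\ell)=\frac{\cosh((\frac12-\theta)\ell)}{\cosh(\ell/2)}\ \ (\theta\le\tfrac12),\qquad F_\theta(\ell)=\frac{e^{(\frac12-\theta)\ell}}{\cosh(\ell/2)}\ \ (\theta>\tfrac12).$$
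Each $F_\theta$ is non-increasing and lies between $e^{-\theta\ell}$ and $2e^{-\theta\ell}$. By (6), a nominal query multiplies its expectation by at most $e^{-g(\theta)}$, with equality if $\theta\le\frac12$. By Lemma 5, the inequality persists for lead-based policies and all $p_k\ge p$.

Given $A$ and $\lambda>0$ for which $u_k(\lambda)$ is defined on $A$, put $y=\sum_{k\in A}u_k(\lambda)\ell_k$. While only $A$ is queried,
$$M=e^{-\lambda b}\prod_{k\in A}F_{u_k(\lambda)}(\ell_k)\ \in\ \big[e^{-\lambda b-y},\,2^Ke^{-\lambda b-y}\big]\tag{7}$$
is a nominal martingale.

The next lemma is our tool for upper bounds. Fix a finite set $\Theta\subset[0,1]$ and an integer $r$. A *schedule* assigns a vector of *tilts* in $\Theta^K$ to each step, and changes at most $r$ times. Its *score* on a run is
$$W=\sum_n\big(g(\theta_n)-\theta_n\delta_n\big),$$
where $\theta_n$ is the tilt of the task queried at step $n$ and $\delta_n=\pm h$ is the change in its lead.

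**LEMMA 6.** *Consider a lead-based policy. Suppose that for every run and every task $j$, some schedule has $W\ge\lambda B-\ell_j-O(1)$, where $\ell_j$ is the final lead. Then $\mathbb E[\Delta(B)]\lesssim e^{-\lambda B}$ for all answers and all $p_k\ge p$.*

*Proof.* Fix a schedule. The product over steps of $e^{g(\theta_n)}F_{\theta_n}(\text{new lead})/F_{\theta_n}(\text{old lead})$ is a supermartingale. It telescopes between changes of the schedule, so $\mathbb Ee^W\le2^{K(r+1)}$. A run has at most $B/c_K$ steps, so there are polynomially many schedules. By Lemma 5,
$$\mathbb E[\Delta(B)]\le\sum_j\mathbb Ee^{-\ell_j}\lesssim e^{-\lambda B}\sum_{\text{schedules}}\mathbb Ee^W\lesssim e^{-\lambda B}.\qquad\square$$

The lower bounds start from one task and propagate backwards in time.

**LEMMA 7.** $R_{\{k\}}(\ell,b)\gtrsim\exp\big(-\max_{0\le v\le1/2}[(1-v)\ell_k+b\,g(v)/c_k]\big)$.

*Proof.* Let $n=\lfloor b/c_k\rfloor$, and let $v$ maximise $(1-v)\ell_k+ng(v)$ on $[0,\frac12]$. With $z=-ng'(v)$, optimality gives $\ell_k+z\ge0$ and $v(\ell_k+z)=0$.

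Let $L$ be the log-likelihood ratio of $n$ new responses in favour of the current majority, and let $P$ be their law when that majority is right. Then $R_{\{k\}}\ge\frac12\mathbb E_P\min(1,e^{-\ell_k-L})$.

Under the probability law $Q=e^{ng(v)-(1-v)L}P$, the variable $L$ is an affine image of a binomial variable and has mean $z$. Its mode is within $2h$ of $z$ and has probability at least $1/(n+1)$. Keeping only this value gives
$$R_{\{k\}}\gtrsim e^{-ng(v)+(1-v)z-(\ell_k+z)}=e^{-ng(v)-(1-v)\ell_k}.\qquad\square$$

**LEMMA 8.** *Let $A$, $\lambda$ and $y$ be as in (7), and let $\rho\ge0$. Suppose that $R_A(\ell,b)\gtrsim e^{-(\lambda+\rho)b}$ whenever $y\le\rho b+O(1)$. Then $R_A(\ell,b)\gtrsim e^{-\lambda b-y}$ whenever $y\le\rho b$.*

*Proof.* Run the optimal policy for $A$ until $y\ge\rho b$ or no task in $A$ is affordable. Steps are bounded and $y\ge0$, so $|y-\rho b|=O(1)$ at that time. The conditional error is then $\gtrsim e^{-(\lambda+\rho)b}\gtrsim M$. Apply optional stopping to (7). □

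**LEMMA 9.** *(a) Let $j$ be a cheapest task of $A$, let $u=u_j(\lambda)$, and suppose that $\sum_{k\in A}u_k(\lambda)=1-u$. Put $x_0=g'(u)/c_j$. Then $R_A(\ell,b)\gtrsim e^{-\lambda b-y}$ whenever $y\le(1-u)x_0b$.*

*(b) If $A$ consists of $m$ tasks of cost $\pi$ with mean lead $\bar\ell$, then*
$$R_A(\ell,b)\gtrsim\exp\Big(-\max_{0\le v\le1/(m+1)}\big[(1-v)\bar\ell+b\,g(v)/\pi\big]\Big).$$

*Proof.* (a) Let $\rho=(1-u)x_0$. If $y\le\rho b+O(1)$, some $k\in A$ has $\ell_k\le x_0b+O(1)$. The concave function $(1-v)x_0+g(v)/c_j$ has its maximum $\rho+\lambda$ at $v=u$. As $c_k\ge c_j$, Lemma 7 supplies the hypothesis of Lemma 8.

(b) Let $u=1/(m+1)$. If $\bar\ell\le b\,g'(u)/\pi$, apply (a) with $\lambda=g(u)/\pi$, noting that $y=(1-u)\bar\ell$. Otherwise the bracket decreases on $[u,\frac12]$, and it suffices to apply Lemma 7 to a task with the smallest lead. □

**Proof of Theorem 1.**

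*The parameters.* For $\nu\ge\nu_0$ we have $0\le\sigma_i(\nu)\le\nu$. So the feasible set in (3) is a closed interval and $\Lambda>0$. For $\nu\ge\nu_1:=\max_ig'(0)/\pi_i$, (1) gives $\sigma_i(\nu)=\nu$, and so $H_\lambda(\nu)=\lambda+(U_1+U_2-1)\nu$. Hence $U_1+U_2<1$ at $\Lambda$ and near it, and for these $\lambda$ the maximum of $H_\lambda$ is attained in $[\nu_0,\nu_1]$. In particular $\nu^*$ exists. By continuity, $H_\Lambda(\nu^*)=0$ unless $\Lambda=\min(\lambda_1,\lambda_2)$.

From now on write $U_i=U_i(\Lambda)$. We claim that there are weights $w_i\ge0$ with
$$w_1+w_2=1,\qquad U_i\le w_i(1-v_i),\qquad w_1\gamma_1+w_2\gamma_2\ge\Lambda.\tag{8}$$
A minimiser in (2) maximises the strictly concave function $(1-v)\sigma_i(\nu)+g(v)/\pi_i$, so it is unique. Thus $\sigma_i'(\nu^*)=1/(1-v_i)$. Put $w_i^0=U_i/(1-v_i)$ and $s=1-w_1^0-w_2^0$. Then $s=-H_\Lambda'(\nu^*)\ge0$, and
$$0\ge H_\Lambda(\nu^*)=\Lambda-s\nu^*-w_1^0\gamma_1-w_2^0\gamma_2.$$
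If $s=0$, take $w=w^0$. Otherwise $\nu^*=\nu_0=\lambda_i$ for some $i$. Then $\sigma_i(\nu^*)=0$, so $\gamma_i=\nu^*$, and adding $s$ to $w_i^0$ gives (8).

*Lower bound.* If $\Lambda=\min(\lambda_1,\lambda_2)$, apply Lemma 9(b) at zero leads. Otherwise
$$\rho:=\nu^*-\Lambda=\sum_iU_i\sigma_i(\nu^*).$$
Let $A$ contain all tasks and take $\lambda=\Lambda$. Then $y=\sum_iU_i\bar\ell_i$, where $\bar\ell_i$ is the mean lead of group $i$. If $y\le\rho b+O(1)$, some group has $\bar\ell_i\le b\sigma_i(\nu^*)+O(1)$. By (2) and Lemma 9(b), $R\gtrsim e^{-\nu^*b}$ at such a state. Lemma 8 now gives $R(0,B)\gtrsim e^{-\Lambda B}$.

*Upper bound.* Let $x_i$ be the smallest lead in group $i$. Call the group *level* if its leads differ by at most $h$. Within a group, BudgetLead always queries a smallest lead. By induction, the leads that remain after removing one smallest lead differ by at most $h$. So when the group is not level, its smallest lead is unique, and a query to the group changes $x_i$ by exactly $\delta_n$.

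Take any time interval and any $\alpha\in[0,1]$. Give the tasks of group $i$ the tilt $\alpha/m_i$ between the first and last times in the interval at which the group is level. Give them the tilt $\alpha$ at all other times. If the group receives $N_i$ queries in the interval, its contribution to the score is at least
$$N_i\min\{g(\alpha),g(\alpha/m_i)\}-\alpha\,(x_i^{\rm end}-x_i^{\rm start})-O(1).\tag{9}$$
We use two values of $\alpha$:

- For $\alpha=U_i$ the minimum equals $\Lambda\pi_i$, because $U_i/m_i\le1/(m_i+1)$.
- For $\alpha=1-v_i$ it equals $\gamma_i\pi_i$, because $v_i\le(1-v_i)/m_i\le1-v_i$.

Let $I_i(n)=(1-v_i)x_i+\gamma_ib$, evaluated after $n$ steps. Let the last query be at step $N$ and go to group $j$. Since $b<c_1$ at the end, the selection rule gives $I_j(N)\le\min_k\ell_k+O(1)$. By Lemma 6, it suffices to find a schedule with $W\ge\Lambda B-I_j(N)-O(1)$.

If the other group is never queried, use $\alpha=U_j$ throughout. This suffices because $U_j\le1-v_j$.

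Otherwise let $n$ be the last step at which the other group is queried. Its index after that step is at most $I_j(n)+O(1)$. Use $\alpha=U_i$ for both groups up to step $n$. By (8) and (9), this part scores at least
$$\Lambda(B-b)-\sum_iU_ix_i-O(1)\ \ge\ \Lambda B-\sum_iw_iI_i(n)-O(1)\ \ge\ \Lambda B-I_j(n)-O(1).$$
Afterwards only group $j$ is queried, and $\alpha=1-v_j$ scores at least $I_j(n)-I_j(N)-O(1)$. Adding the two parts completes the proof. □

**Proof of Theorem 2.** By Lemma 5 we may work in the nominal model. Let $A$ be the original tasks, $x=\min_{k\in A}\ell_k$ and $\rho=g'(0)/c_K$. Run the optimal policy for $A$ with budget $B$ until $x\ge\rho b$ or it ends. At that time $|x-\rho b|=O(1)$.

By (1), $(1-v)x+b\,g(v)/c_k\le\rho b+O(1)$ for all $v\in[0,\frac12]$ and $k\in A$. By Lemma 7, the conditional error would therefore be $\gtrsim e^{-\rho b}$ even if the policy continued. Hence
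$$\mathbb Ee^{-\rho b}\lesssim R_A(0,B).$$

Instead of continuing, take majority votes on $A$. The conditional error is at most $Ke^{-x}\lesssim e^{-\rho b}$. Then buy $\lfloor b/C\rfloor$ responses for each new task, where $C$ is their total cost. Since $g(\frac12)/C\ge\rho$, Chernoff's bound shows that their conditional error is also $\lesssim e^{-\rho b}$. This proves the first claim.

For sharpness, take $m\ge2$ tasks of cost 1 and put $v=1/(m+1)$. Their exponent is at least $\lambda_1=g(v)$, by (5), which is proved below. Add one task of cost $c\in(\beta_d,1)$, and let $\nu=g(v)+(1-v)g'(v)$. Then $\sigma_1(\nu)=g'(v)$ and $U_1(\lambda_1)=1-v$, so
$$H_{\lambda_1}(\nu)=U_2(\lambda_1)\sigma_2(\nu).$$
As $m\to\infty$, $\nu$ tends to $g'(0)$, which exceeds $g(\frac12)/c=\lambda_2=\nu_0$. For large $m$ we thus have $\nu>\nu_0$ and $\sigma_2(\nu)>0$. Theorem 1 gives $\lambda^*=\Lambda<\lambda_1$. □

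**Proof of Theorem 3.** Let $j$ attain the maximum in (4) at $\bar\lambda$. Lemma 9(a), applied to $A=\{1,\dots,j\}$ at zero leads, gives $\mathcal E(B)\gtrsim e^{-\bar\lambda B}$.

For the upper bounds we add one task at a time. Suppose that $R_A(0,b)\lesssim e^{-\lambda'b}$, that $k\notin A$, and that some $u\in[0,\frac12]$ satisfies
$$\lambda\le\min\{g(u)/c_k,\ (1-u)\lambda'\}.\tag{10}$$
Query task $k$ until $\ell_k\ge\lambda'b$ or it is unaffordable. Then $|\ell_k-\lambda'b|=O(1)$. Spend the rest on $A$. The conditional error is
$$\lesssim e^{-\lambda'b}\le e^{-\lambda b-u\lambda'b}\lesssim e^{-\lambda b}F_u(\ell_k).$$
The last expression is a supermartingale while $k$ is queried. Hence $R_{A\cup\{k\}}(0,B)\lesssim e^{-\lambda B}$. The induction starts from task $K$ alone, with exponent $g(\frac12)/c_K$.

For (a), take $u=\frac12$ and $\lambda=g(\frac12)/c_k$ at each stage.

For (b), let $T_K=2c_K$ and $T_k=\max(2c_k,\,c_k+T_{k+1})$. Then $T_1$ is the maximum in the statement. Fix $\varepsilon\in(0,1)$, and take $u=c_k/T_k$ and $\lambda=(1-\varepsilon)h/T_k$ at stage $k$. By (1), the base case and (10) hold for large $h$. So $\lambda^*\ge(1-\varepsilon)h/T_1$. Conversely, (1) gives $u_k(\lambda)\ge\lambda c_k/h$, and hence $\bar\lambda\le h/T_1$. □

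**Proof of Theorem 4.** Let $\lambda$ be the root of (5). Write $u_k=u_k(\lambda)<\frac12$ and $w_k=u_k/(1-u_k)$, so that $\sum_kw_k=1$.

*No anytime policy exceeds $\lambda$.* Let $\mathrm{err}(B)$ be the nominal error of an anytime policy. Consider its final leads under budget $B$. By (7), $\mathbb Ee^{-y}\ge2^{-K}e^{-\lambda B}$. For every integer $a\ge0$ we also have $\mathrm{err}(B+a)\ge\mathbb E\,R(\ell,a+c_1)$.

Since $y=\sum_kw_k(1-u_k)\ell_k$, some $j$ has $(1-u_j)\ell_j\le y$. For $a=\lceil c_j\ell_j/g'(u_j)\rceil=O(B)$, Lemma 7 gives $R(\ell,a+c_1)\gtrsim e^{-y-\lambda a}$. Therefore
$$\sum_{0\le a\le O(B)}e^{\lambda(B+a)}\,\mathrm{err}(B+a)\gtrsim e^{\lambda B}\,\mathbb Ee^{-y}\gtrsim1,$$
which rules out any exponent above $\lambda$.

*A family of policies.* Given increasing bijections $\phi_k$ of $[0,\infty)$, query a task with the smallest index $\phi_k^{-1}(\ell_k/B)$, until the chosen task is unaffordable. Fix a run and a task $j$, and let $x$ be the largest index that $j$ attains. Every other task $k$ ends with lead at most $B\phi_k(x)+h$.

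For $\mu$ near $\lambda$, use the tilts $u_k(\mu)$, but switch task $j$ to $1-u_j(\mu)$ once it attains $x$. The score is at least $B\Psi_j(\mu,x)-\ell_j-O(1)$, where
$$\Psi_j(\mu,x)=\mu-\sum_ku_k(\mu)\phi_k(x)+(1-u_j(\mu))\phi_j(x).$$
For $\phi_k(x)=x/(1-u_k)$ the policy is anytime, and $\Psi_j(\lambda,x)=\lambda$. Lemma 6 now gives $\lambda^{\rm any}=\lambda$, which establishes (5).

*Strictness.* For equal costs, (4) and (5) both give $u_k=1/(K+1)$. So $\lambda^*=\lambda$.

Now let the costs be unequal. For the linear $\phi_k$ above,
$$\partial_\mu\Psi_j(\lambda,x)=1-\frac{x}{x_j},\qquad\frac1{x_j}=r_j+\sum_kr_k,\qquad r_k=\frac{c_k}{(1-u_k)g'(u_k)}.$$
As $r_k$ is strictly increasing in $c_k$, tasks with different costs have different $x_j$. Put $f_k(x)=\max\{0,\ \min_ix_i-|x-x_k|\}$. For small $\varepsilon>0$, use instead
$$\phi_k(x)=\frac{x+\varepsilon f_k(x)}{1-u_k}.$$
Only $x\le h/c_K$ can occur, because $\phi_k(x)\ge x$ and no lead exceeds $hB/c_K$. Now
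$$\Psi_j(\lambda,x)=\lambda+\varepsilon\Big(f_j(x)-\sum_kw_kf_k(x)\Big).$$
The bracket is positive at $x_j$. So for some $\eta>0$ it is at least $\eta$ whenever $|x-x_j|\le\eta$.

For the remaining $x$, the unperturbed derivative $1-x/x_j$ is bounded away from zero, and the second derivative in $\mu$ is bounded. So for a small fixed $\delta$, one of $\mu=\lambda\pm\delta$ makes the unperturbed $\Psi_j$ exceed $\lambda$ by a positive constant. The perturbation changes this by $O(\varepsilon)$. For small $\varepsilon$, Lemma 6 therefore gives $\lambda^*>\lambda$.

*The factor $\kappa$.* Theorem 3 gives $\lambda^*\le\bar\lambda$. The numbers $\bar u_k=u_k(\bar\lambda)$ are non-increasing. By (4), their partial sums satisfy $2s_j-s_{j-1}\le1$, with $s_0=0$. Hence $s_j\le\sum_{k\le j}2^{-k}$.

We use the weak majorisation inequality [8]: if two non-increasing sequences have ordered partial sums, then their sums under any increasing convex function are ordered in the same way. Applying it to $u/(\kappa-u)$ gives
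$$\sum_k\frac{\bar u_k}{\kappa-\bar u_k}\le\sum_{k\le K}\frac1{\kappa2^k-1}<1.$$
Convexity of $g^{-1}$ gives $u_k(\bar\lambda/\kappa)\le\bar u_k/\kappa$. So the left side of (5) is below 1 at $\bar\lambda/\kappa$, and $\bar\lambda<\kappa\lambda$.

*Sharpness.* Take $c_k=2^{-k}$. Theorem 3(a) and (1) give $\lambda^*=2g(\frac12)\ge h-2\ln2$. Since $u_k\ge\lambda2^{-k}/h$, equation (5) gives $\lambda\le h/\kappa_K$, where $\kappa_K>1$ solves $\sum_{k\le K}1/(\kappa_K2^k-1)=1$. Let $d\to\frac12$ and then $K\to\infty$. As $\kappa_K\to\kappa$, the supremum of $\lambda^*/\lambda^{\rm any}$ is $\kappa$. □

## 7. REFERENCES

[1] T. W. Anderson. A modification of the sequential probability ratio test to reduce the sample size. *Annals of Mathematical Statistics*, 31(1):165–197, 1960.

[2] E. R. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.

[3] X. Chen, Q. Lin, and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *Journal of Machine Learning Research*, 16, 2015.

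[4] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62(1), 2014.

[5] A. Khetan and S. Oh. Achieving budget-optimality with adaptive schemes in crowdsourcing. *NIPS*, 2016.

[6] A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.

[7] E. Manino, L. Tran-Thanh, and N. R. Jennings. On the efficiency of data collection for crowdsourced classification. *IJCAI*, 1568–1575, 2018.

[8] A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

[9] S. Nitinawarat, G. K. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Transactions on Automatic Control*, 58(10), 2013.

[10] R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.

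[11] A. Pelc. Searching games with errors—fifty years of coping with liars. *Theoretical Computer Science*, 270:71–109, 2002.

[12] L. Tran-Thanh, M. Venanzi, A. Rogers, and N. R. Jennings. Efficient budget allocation with accuracy guarantees for crowdsourcing classification tasks. *AAMAS*, 2013.
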